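# Conditional Independence in Possibility Theory Is Axiomatizable Only for Gödel's $t$-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the measure-theoretic approach to possibility theory, conditional independence depends on the choice of a continuous $t$-norm. We determine how this choice affects the rules of inference between independence statements. First we show that continuous $t$-norms give exactly three sets of valid rules. Then we prove the main result: on arbitrary universes of discourse, the valid rules have a complete effective axiomatization if and only if the $t$-norm is Gödel's. For every other continuous $t$-norm they form a $\Pi^0_2$-complete set, and strict positivity of the distributions does not restore axiomatizability. Finally, we give a rule which holds for every continuous $t$-norm but fails for a strictly positive probability distribution.

## 1 INTRODUCTION

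Graphical modeling rests on inferring new independence statements from known ones. Any theory of uncertainty which is to support such models must therefore say which inferences are correct, and whether a calculus can produce all of them.

In possibility theory the answer may depend on the conjunction used for conditioning (Fonck 1994). Building on (de Cooman 1997), Vejnarová (1999, 2000) studied conditional independence for an arbitrary continuous $t$-norm and arbitrary universes. She proved the semi-graphoid properties in general, and the intersection property for Archimedean $t$-norms and strictly positive distributions. Her results suggest that Archimedean $t$-norms behave like probability, and she singled out Gödel's $t$-norm as the main case left to understand.

More is known in neighbouring frameworks. Studený (1993, 1995) showed that the formal properties of independence differ between probability, relational databases and Spohn's ranking functions, and that none of the three has a finite complete axiomatization. Implication is undecidable for databases (Herrmann 1995) and for discrete probability (Kühne and Yashfe 2022) (Li 2023). A comparison by means of semirings can be found in (Hannula 2024). Undecidability, however, does not exclude a complete calculus on arbitrary universes, as first-order logic shows.

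We will prove that such a calculus exists for Gödel's $t$-norm and for no other continuous $t$-norm (Theorem 3). The same dividing line was found for first-order fuzzy logics by Montagna (2005). There, quantifiers and all connectives are available. Here we have only implications between independence statements about one distribution, and the main task is to express real arithmetic by them.

Section 3 classifies the continuous $t$-norms by their rules, Section 4 contains the main theorem, and Section 5 compares possibility with probability.

## 2 BASIC TERMINOLOGY

We write $[P]$ for 1 if the condition $P$ holds and for 0 otherwise.

### 2.1 TRIANGULAR NORMS

A *$t$-norm* $T$ is an associative, commutative and isotone operation on $[0,1]$ with unit 1. All $t$-norms in this paper are continuous, and we write $s*t$ for $T(s,t)$. Thus $*$ distributes over suprema, and for $s\le t$ there is $u$ with $s=u*t$. The basic examples are Gödel's, product and Łukasiewicz' $t$-norms:
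$$T_G(s,t)=\min(s,t),\qquad T_P(s,t)=st,\qquad T_L(s,t)=\max(0,s+t-1).$$
We will use the following theorem (Mostert and Shields 1957).

**Proposition 1** *The non-idempotent elements of $T$ form a union of disjoint open intervals $(p,q)$ with idempotent end points. On each $[p,q]$ the operation $*$ is isomorphic, by an increasing bijection, to $T_P$ or to $T_L$. If $s$ and $t$ do not lie in one such $[p,q]$, then $s*t=\min(s,t)$.*

The intervals $[p,q]$ are the *summands* of $T$. They are called *strict* or *nilpotent* according to whether their type is $T_P$ or $T_L$. Only $T_G$ has no summand, and $T$ is *Archimedean* iff $[0,1]$ is a summand.

### 2.2 DISTRIBUTIONS AND INDEPENDENCE

Consider finitely many variables, each with a nonempty, possibly infinite, *universe*. Capital letters denote variables or sets of variables, juxtaposition denotes union, and small letters denote the corresponding configurations.

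A *possibility distribution* is a function $\pi$ from the product of the universes to $[0,1]$ with supremum 1. Its marginals, such as $\pi(a,c)$, are suprema over the remaining variables. A *conditional* $\pi(a|c)$ is any solution of $\pi(a,c)=\pi(a|c)*\pi(c)$.

For disjoint $A,B,C$, the statement $I(A,B|C)$ of *conditional $T$-independence* (Vejnarová 2000) means that, for all $a,b,c$,
$$\pi(a,b,c)=\pi(a|c)*\pi(b|c)*\pi(c). \tag{1}$$
The right side equals both $\pi(a|c)*\pi(b,c)$ and $\pi(a,c)*\pi(b|c)$, so the choice of conditionals does not matter. We write $I(A,B)$ if $C$ is empty. The *semi-graphoid* properties always hold (Vejnarová 1999): $I$ is symmetric in $A$ and $B$, and
$$I(A,BC|D)\iff I(A,B|CD)\ \text{ and }\ I(A,C|D).$$

For $T_P$, equation (1) reads
$$\pi(a,b,c)\,\pi(c)=\pi(a,c)\,\pi(b,c). \tag{2}$$
For $T_L$, in terms of $\kappa=1-\pi$, it reads
$$\kappa(a,b,c)=\min\bigl(1,\ \kappa(a,c)+\kappa(b,c)-\kappa(c)\bigr). \tag{3}$$
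The truncation in (3) can be omitted whenever the left side is less than 1.

A distribution with values in $\{0,1\}$ is a nonempty *relation*. For every $T$, (1) then says that $(a,b,c)$ occurs in the relation whenever $(a,c)$ and $(b,c)$ do. This is the embedded multivalued dependency of database theory.

**Lemma 1** *$I(A,B|C)$ holds iff $\pi(a,b,c)=f(a,c)*g(b,c)$ for some functions $f,g$ with values in $[0,1]$.*

*Proof.* Necessity is clear. Given $f$ and $g$, put $f(c)=\sup_a f(a,c)$ and $g(c)=\sup_b g(b,c)$, and choose $f'$ with $f(a,c)=f'(a,c)*f(c)$. Then $\pi(c)=f(c)*g(c)$ and $\pi(a,c)=f'(a,c)*\pi(c)$, so $f'$ is a conditional. Moreover, $\pi(a,b,c)=f'(a,c)*\pi(b,c)$. □

We call $\pi$ *attained* if all suprema defining its marginals, including the overall supremum, are maxima. The usual ultrapower construction allows us to assume this.

**Lemma 2** *For every distribution there is an attained one with the same $T$-independence statements.*

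*Proof.* Replace each universe by the set of sequences of its elements, and put $\pi^*(x)=\lim\pi(x_n)$, the limit being taken along a fixed free ultrafilter. Each $a_n$ extends to a full configuration $x_n$ with $\pi(x_n)\ge\pi(a_n)-1/n$. Hence $\pi^*(a)=\lim\pi(a_n)$, and this value is attained. A factorization as in Lemma 1 passes from $\pi$ to $\pi^*$ by continuity of $*$, and back by restriction to constant sequences. □

By a *ranking* we mean a function $\kappa$ of the configurations which takes finitely many real values and has minimum 0; cf. (Spohn 1994). Its marginals are minima. It satisfies $I(A,B|C)$ if
$$\kappa(a,b,c)=\kappa(a,c)+\kappa(b,c)-\kappa(c)$$
or, equivalently, if $\kappa(a,b,c)$ is the sum of a function of $(a,c)$ and a function of $(b,c)$.

### 2.3 RULES

A *rule* is an implication from finitely many independence statements to one such statement. Let $\mathrm{Val}(T)$ be the set of rules valid for $T$-independence in all distributions, and $\mathrm{Val}^+(T)$ the set of those valid in all strictly positive ones. The corresponding sets for finite universes are $\mathrm{Fin}(T)$ and $\mathrm{Fin}^+(T)$.

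A set of rules is *axiomatizable* if it is recursively enumerable. This covers every calculus with mechanically checkable proofs, even one using auxiliary variables or infinitely many schemata. A set is $\Pi^0_1$ or $\Pi^0_2$ if membership can be expressed by a decidable condition preceded by $\forall n$ or $\forall n\,\exists n'$, respectively. A set which is hard for either class under many-one reductions is not axiomatizable.

## 3 CLASSIFICATION OF $T$-NORMS

### 3.1 CHANGE OF SCALE

A *scale* is $[0,1]$ with a continuous $t$-norm, or $\{0,1\}$ with minimum. A *homomorphism* of scales is a nondecreasing map preserving $*$ and 1.

**Lemma 3** *Let $\pi$ be attained, and let a family of homomorphisms separate the points of its scale. Then $\pi$ satisfies a statement iff $\varphi\circ\pi$ satisfies it for every $\varphi$ in the family.*

*Proof.* Each $\varphi$ commutes with maxima and takes conditionals to conditionals. It therefore maps the two sides of (1) for $\pi$ to the two sides of (1) for $\varphi\circ\pi$. □

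We will use three kinds of separating families.

(i) *Embeddings.* For an idempotent $e<1$ of $T$, the map $0\mapsto e$, $1\mapsto1$ is an injective homomorphism. So is the isomorphism from $T_P$ or $T_L$ onto a summand of $T$, once its value at 1 is changed to 1.

(ii) *Projections.* By Proposition 1, the maps $t\mapsto[t\ge e]$ for idempotents $e>0$ are homomorphisms. So are the maps $t\mapsto\min(q,\max(p,t))$ onto the summands, each identified with its type. Together they separate any $s<t$: either $(s,t]$ contains an idempotent, or $s$ and $t$ lie in one summand.

(iii) *Truncations.* The maps $t\mapsto\max(0,1+\varepsilon\log t)$, for $\varepsilon>0$, are homomorphisms from $T_P$ to $T_L$ and separate points.

**Lemma 4** *Let $T\ne T_G$. For every ranking $\kappa$ there is a strictly positive distribution on the same universes whose $T$-independence statements are those of $\kappa$.*

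*Proof.* For $T_P$ take $\exp(-\kappa)$, and for $T_L$ take $1-\varepsilon\kappa$ with $\varepsilon>0$ small. In general, compose one of these with the embedding of a summand. □

### 3.2 THREE CALCULI

Consider the premises
$$I(A,B|CD),\qquad I(C,D|A),\qquad I(C,D|B), \tag{4}$$
which go back to (Studený 1989), and the rules

(R1) (4) $\to I(C,D|AB)$,

(R2) (4) and $I(C,D)$ $\to I(C,D|AB)$.

Rule (R1) holds for relations. Indeed, if $(a,b,c)$ and $(a,b,d)$ occur, then so do $(a,c,d)$ and $(b,c,d)$, and hence $(a,b,c,d)$.

Rule (R2) holds for $T_P$. After discarding values of possibility zero, its premises give
$$\pi(a,b,c,d)=\pi(c|a)\pi(b|c)\cdot\pi(a|d)\pi(d|b),$$
and Lemma 1 applies.

**Example 1** Let all universes be $\{0,1\}$. Put $\ell_0=c$, $\ell_1=d$ and
$$\lambda(a,b,c,d)=\ell_a+\ell_b-cd.$$
Since $\min(\ell_0,\ell_1)=cd$, this ranking has marginals $\lambda(a,c,d)=\ell_a$ and $\lambda(b,c,d)=\ell_b$. So it satisfies (4). For $a\neq b$ it equals $c+d-cd$, and $I(C,D|AB)$ fails. Thus (R1) is not valid for $T_P$. For later use we note that $\lambda(a,b)=0$ and $\lambda(c,d)=cd$. ◇

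**Example 2** Let $T=T_L$ and let $\pi$ be given by the table

| | $(c,d)=(0,0)$ | $(0,1)$ or $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $a=b=0$ | 1 | 1/3 | 0 |
| $a\ne b$ | 2/3 | 1/3 | 0 |
| $a=b=1$ | 1/3 | 1/3 | 0 |

For $\kappa=1-\pi$ we have
$$3\kappa(c,d)=\min(3,2c+2d),\qquad 3\kappa(a,b,c,d)=3\kappa(c,d)+(a+b)[c=d=0].$$
Moreover, $3\kappa(a,c,d)$ equals $\min(3,2c+2d)$ for $a=0$ and $1+c+d$ for $a=1$, and likewise for $b$. By Lemma 1 all premises of (R2) hold. Its conclusion would force the last row to be constantly $1/3$. Thus (R2) is not valid for $T_L$. ◇

**Theorem 1** *$\mathrm{Val}(T_G)$ is the set of rules valid for relations, and*
$$\mathrm{Val}(T_L)\subsetneq\mathrm{Val}(T_P)\subsetneq\mathrm{Val}(T_G).$$
*For $T\neq T_G$, the set $\mathrm{Val}(T)$ equals $\mathrm{Val}(T_L)$ if $T$ has a nilpotent summand, and $\mathrm{Val}(T_P)$ otherwise. The same holds for $\mathrm{Fin}$ and finite relations.*

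*Proof.* By Lemma 2 it suffices to consider attained distributions, to which Lemma 3 applies. The embeddings show that a rule valid for $T$ is valid for relations and for the type of every summand of $T$. The projections show the converse. The truncations give $\mathrm{Val}(T_L)\subseteq\mathrm{Val}(T_P)$. The inclusions are proper because of (R2) and (R1). On finite universes Lemma 2 is not needed, and the rest of the argument does not change the universes. □

### 3.3 STRICTLY POSITIVE DISTRIBUTIONS

Let $\mathcal N$ be the set of rules valid for rankings on finite universes. Call a summand $[p,q]$ *upper* if $p>0$.

**Theorem 2** *There are exactly five sets $\mathrm{Fin}^+(T)$, namely:*

*(i) $\mathrm{Fin}(T_L)$, if $T$ has a nilpotent upper summand;*

*(ii) $\mathrm{Fin}(T_P)$, if $T$ has upper summands and all of them are strict;*

*(iii) $\mathcal N\cap\mathrm{Fin}(T_G)$, if the only summand is $[0,q]$ with $q<1$;*

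*(iv) $\mathcal N$, if $T$ is Archimedean;*

*(v) $\mathrm{Fin}(T_G)$, if $T=T_G$.*

*Proof.* Case (iv) follows from (2), (3) and Lemma 4. In particular, $\mathrm{Fin}(T_P)\subseteq\mathcal N$.

In the other cases $T$ has an idempotent in $(0,1)$, and we repeat the proof of Theorem 1. Relations, and arbitrary distributions with values in an upper summand, embed as strictly positive distributions. For a summand $[0,q]$, both the embedding and the projection preserve strict positivity. So $\mathrm{Fin}^+(T)$ is the intersection of $\mathrm{Fin}(T_G)$, of $\mathrm{Fin}(T')$ for the types $T'$ of the upper summands, and of $\mathcal N$ if there is a summand $[0,q]$.

The intersection property, that $I(A,B|CD)$ and $I(A,C|BD)$ imply $I(A,BC|D)$, belongs to $\mathcal N$ but fails for relations (Vejnarová 2000). Rule (R1) does the opposite. Hence (iii), (iv) and (v) are distinct. Now add $I(C,D|ABE)$ and $I(C,E|ABD)$ to the premises of (R1). The new rule belongs to both $\mathcal N$ and $\mathrm{Fin}(T_G)$. It fails for $T_P$: take $\exp(-\lambda)$ from Example 1 and let $E$ be an exact copy of $D$. Thus (ii) is properly contained in (iii), while (i) is properly contained in (ii) by Theorem 1. □

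## 4 AXIOMATIZABILITY

The upper bounds follow from standard arguments of model theory.

**Proposition 2** *The set $\mathrm{Val}(T_G)=\mathrm{Val}^+(T_G)$ is axiomatizable. For every $T$, the set $\mathrm{Val}(T)$ is $\Pi^0_2$, and $\mathrm{Fin}(T)$ and $\mathrm{Fin}^+(T)$ are $\Pi^0_1$.*

*Proof.* The equality follows from Theorem 1 and the embedding $0\mapsto\frac12$. Validity of a rule for relations is validity of a first-order sentence, so the completeness theorem gives the first claim.

For the second we may assume that $T$ is $T_P$ or $T_L$. Take a first-order language with a sort for each universe, a sort for an ordered field, and a function symbol for each marginal. Given a rule, let $\theta_n$ say that these functions are the marginals of an attained distribution, that they satisfy (2) or (3) for each premise, and that the two sides of the equation for the conclusion differ somewhere by at least $1/n$. A counterexample to the rule gives a model of some $\theta_n$ by Lemma 2. Conversely, taking standard parts of the values in a model of $\theta_n$ gives a real counterexample. So the rule is valid iff every $\theta_n$ is refutable.

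Finally, by Tarski's decision method for the real field, one can decide whether given finite universes carry a counterexample for $T_G$, $T_P$, $T_L$ or rankings. The last claim now follows from Theorems 1 and 2. □

For the lower bound we first translate machines into linear conditions on real functions, and then translate these conditions into independence statements.

### 4.1 LINEAR SYSTEMS

A *linear system* has coordinates $1,\dots,m$ and finitely many unknowns $F_j$, each with a *scope* $S_j\subseteq\{1,\dots,m\}$. One unknown, $F_0=\delta$, has empty scope. The system consists of finitely many conditions of two kinds:

(L1) $\sum_{j\in J_1}F_j(x)=\sum_{j\in J_2}F_j(x)$ for all $x$, where $J_1,J_2$ are given nonempty sets;

(L2) every $x_S$ extends to some $x$ with $F_j(x)=0$, where $j$ and $S\subseteq S_j$ are given.

A *solution* consists of nonempty sets $\mathbf D_1,\dots,\mathbf D_m$ and bounded nonnegative functions $F_j$ on their product which depend only on their scopes and satisfy the conditions. An inequality between two sums can be written in the form (L1) by adding a new unknown of full scope. Such systems are close in spirit to Bagheri's affine logic; see (Ben Yaacov et al. 2024).

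Consider deterministic two-counter machines started with both counters zero. An instruction increments a counter, or tests a counter and decrements it if it is not zero, or halts. Some states are *marked*, and a step made from such a state is a *marked step*.

**Lemma 5** *From a machine one can compute a linear system with the following properties.*

*(i) If the machine makes infinitely many marked steps, then $\delta=0$ in every solution.*

*(ii) Otherwise there is a solution with $\delta>0$, on countable sets, in which each $F_j$ takes finitely many values. If the machine halts, the sets can be taken finite.*

*Proof.* We may assume that the state records the parities of both counters. We use four coordinates: $x_0,x_1$ for the even and odd values of the first counter, and $y_0,y_1$ for those of the second.

For the first counter take unknowns $Z(x_0)$ and $N_i(x_i,x_{1-i})$, $i=0,1$. Require by (L2) that $Z$ has a zero and that every $x_i$ extends to a zero of $N_i$. Take $Z'$ and $N_i'$ likewise for the second counter. For a state $q$ with parities $(i,i')$ take unknowns $R_q(x_i,y_{i'})$ and $G_q(x_i,y_{i'})$.

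A transition $q\to q'$ acting on the first counter has a *guard* $g$. It is $N_i$ for an increment, $N_{1-i}$ for a decrement, and $Z$ for a test which finds zero (possible only if $i=0$). Guards for the second counter are analogous. We require $R_{q_0}\le Z+Z'$ for the initial state $q_0$ and, for every transition,
$$R_{q'}\le R_q+g,\qquad G_{q'}+[q\text{ is marked}]\,\delta\le G_q+R_q+g. \tag{5}$$

(i) In a solution choose a zero $d_0$ of $Z$, and successively $d_{n+1}$ with $N_{n\bmod2}(d_n,d_{n+1})=0$. Choose $d'_n$ in the same way for the second counter. By induction, $R_q(d_n,d'_{n'})=0$ at each configuration $(q,n,n')$ of the run. Hence $G_q(d_n,d'_{n'})$ never increases along the run, and drops by at least $\delta$ at each marked step. As it is nonnegative, $\delta=0$.

(ii) Let there be $p$ marked steps, and put $\delta=1/(p+1)$. Let the coordinates range over the even and the odd natural numbers. Let $Z,Z'$ vanish at zero, $N_i,N_i'$ at the pairs $(n,n+1)$, and $R_q$ at the configurations of the run with state $q$. Let all of them be 1 elsewhere. On the run, let $G_q$ be $\delta$ times the number of marked steps still to be made, and elsewhere let it be 0.

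The initial condition and (L2) are clear. The left sides in (5) are at most 1, so only points with $R_q=g=0$ need checking. These describe steps of the run, where (5) holds.

If the machine halts, choose $n^*$ such that $n^*-1$ exceeds all counter values in the run. Restrict the coordinates to numbers at most $n^*$, and let $n^*-1$ serve as the successor of $n^*$. □

### 4.2 INDEPENDENCE OF THE MOST POSSIBLE VALUES

The key tool is a set of statements which imposes independence on the most possible configurations and leaves the others enough freedom. For disjoint sets $U,X$ and three auxiliary variables $A,B,C$, let $\Gamma(U,X)$ consist of
$$I(A,B|CX),\quad I(C,X|A),\quad I(C,X|B),\quad I(U,X|ABC),\quad I(U,AB).$$
Let $\Gamma(U,X|K)$ be obtained by adding $K$ to every conditioning set.

**Lemma 6** *Let $\pi$ be attained and satisfy $\Gamma(U,X|K)$ for $T_L$, and let $\kappa=1-\pi$. If $\kappa(k,u)=\kappa(k,x)=\kappa(k)$, then $\kappa(k,u,x)=\kappa(k)$.*

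*Proof.* Let $Q$ be the relation formed by the configurations $v$ of the variables outside $K$ with $\kappa(k,v)=\kappa(k)$. Since $\pi$ is attained, a partial configuration $z$ occurs in $Q$ iff $\kappa(k,z)=\kappa(k)$. By (3), $Q$ therefore satisfies $\Gamma(U,X)$.

Rule (R1) gives $I(C,X|AB)$ in $Q$. By the semi-graphoid properties, $I(U,X|ABC)$ then gives $I(U,X|AB)$, and $I(U,AB)$ gives $I(U,X)$. This is the assertion. □

**Lemma 7** *Let $r>0$, and let $\tau(u,x)$ be a ranking with marginal $\tau(u)$. Suppose that for each $u$ either $\tau(u,\cdot)$ vanishes identically, or*
$$2r\le\tau(u)\le\tau(u,x)\le\tau(u)+r\quad\text{for all }x.$$
*Then $\tau$ is a marginal of a ranking $\gamma$ satisfying $\Gamma(U,X)$. The universes of $A,B,C$ depend only on those of $U,X$, and are finite, or countable, if these are.*

*Proof.* Let $C$ range over the configurations of $U$. Let $A$ and $B$ range over the pairs $(c',x')$ and one further element $o$. Put $L=\max\tau$ and
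$$\nu(c,x)=2\tau(c)-\tau(c,x).$$
Then $0\le\nu(c,x)\le\tau(c)$, and $\nu(c,x)\ge r$ unless $\tau(c)=0$. Define
$$\ell_o(c,x)=\tau(c),\qquad \ell_{(c',x')}(c,x)=\max\bigl(r,\nu(c',x')\bigr)+L[c\ne c']+L[x\ne x'].$$
Each $\ell_a$ is the sum of a function of $c$ and a function of $x$. Also $\ell_a(c,x)\ge\nu(c,x)$, with equality for $a=o$ if $\tau(c)=0$ and for $a=(c,x)$ otherwise.

Hence $\sigma=\ell_a+\ell_b-\nu$ is a ranking on $ABCX$ with $\sigma(a,c,x)=\ell_a(c,x)$ and $\sigma(b,c,x)=\ell_b(c,x)$. It satisfies the first three statements of $\Gamma$. For $a=b=o$ it equals $\tau(c,x)$. For all other $(a,b)$ it is at least $\max(\ell_a,\ell_b)\ge r$. Now put
$$\gamma(a,b,c,u,x)=\sigma(a,b,c,x)+\begin{cases}L[u\ne c]&\text{if }a=b=o,\\ \tau(u)&\text{otherwise.}\end{cases}$$
This ranking has marginal $\sigma$ and satisfies $I(U,X|ABC)$. In both cases $\gamma(a,b,u)=\sigma(a,b)+\tau(u)$, which gives $I(U,AB)$. Finally, $\gamma(a,b,u,x)$ equals $\tau(u,x)$ for $a=b=o$, and is at least $r+\tau(u)\ge\tau(u,x)$ otherwise. So $\gamma(u,x)=\tau(u,x)$. □

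### 4.3 THE RULE OF A LINEAR SYSTEM

Fix a linear system. Its rule $\rho$ uses the following variables.

- $X=\{X_1,\dots,X_{m+2}\}$. The first $m$ correspond to the coordinates, and the last two form a pair $W$.
- Two *switches* $H_j$ and $H_{\bar\jmath}$ for each unknown $F_j$. The set of all switches is $H$, and that of the unbarred ones is $H^+$. We put $X[j]=X[\bar\jmath]=X_{S_j}W$.
- $E$, $Y$ and a pair $K=K_1K_2$.

A set $J$ of indices of switches is *balanced* if it is $\{j,\bar\jmath\}$ for some $j$, or $J_1\cup\{\bar\jmath:j\in J_2\}$ for some condition (L1). The premises of $\rho$ are:

(P1) $I(X_i,X\setminus X_i)$ for every $i\le m+2$, and $I\bigl(H_j,(H\setminus H_j)(X\setminus X[j])\,\big|\,X[j]\bigr)$ for every switch;

(P2) $I(H_j,H^+\setminus H_j)$ for every unbarred switch, and $I(H^+,X_i)$ for every $i\le m+2$;

(P3) $I(H_j,X_SW)$ for every condition (L2);

(P4) $I(K,X)$ and, for every balanced $J$, both $I(K,X|H_J)$ and $\Gamma(H_J,X|K)$, the latter with its own auxiliary variables $A_J,B_J,C_J$;

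(P5) $I(E,W)$, $I(E,Y)$, $I(E,H_0)$, $I(H_0,EY|W)$, $I(K,Y|H_0E)$ and $I(K_1,K_2|Y)$.

The conclusion of $\rho$ is $I(K_1,K_2)$.

The idea is as follows. A value of a switch determines a function of $X$, and by (P1) these functions add. Premises (P4) make the balanced sums constant, but only for the values of the switches which are most possible given $K$. Premises (P2) fix the additive constants, and (P5) turns the equality $\delta=0$ into the conclusion.

**Lemma 8** *If $\delta=0$ in every solution of the system, then $\rho\in\mathrm{Val}(T_L)$.*

*Proof.* Let $\pi$ satisfy the premises. By Lemma 2 we may assume that it is attained. Put $\kappa=1-\pi$, let $\mathbf D_i=\{x_i:\kappa(x_i)=0\}$, and let $\mathbf D$ be the product of these $m+2$ nonempty sets. By (P1), $\kappa(x)=0$ on $\mathbf D$.

Fix $y^*$ with $\kappa(y^*)=0$. We will show that
$$\kappa(k,y^*)=\kappa(k)\quad\text{for every }k. \tag{6}$$
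This suffices: substituting $y^*$ in the factorization given by $I(K_1,K_2|Y)$ then yields a factorization of $\pi(k_1,k_2)$, and Lemma 1 applies.

Equality (6) is trivial if $\kappa(k)=1$. So let $\kappa(k)<1$, and choose values $h$ of $H$ and $e$ of $E$ with $\kappa(k,h,e)=\kappa(k)$. For each switch define a function on $\mathbf D$ by
$$f_j(x)=\kappa(h_j,x[j])-\kappa(h_j)\in[0,1].$$
By (P1), (3) and induction on the size of a set $J$ of indices,
$$\kappa(h_J,x)=\sum_{j\in J}\bigl(\kappa(h_j)+f_j(x)\bigr)\quad\text{whenever }x\in\mathbf D\text{ and }\kappa(h_J,x)<1. \tag{7}$$

*Balanced sums are constant.* Let $J$ be balanced and $x\in\mathbf D$. We have $\kappa(k,h_J)=\kappa(k)$, and $I(K,X)$ gives $\kappa(k,x)=\kappa(k)$. By Lemma 6, $\kappa(k,h_J,x)=\kappa(k)<1$. Now $I(K,X|H_J)$ gives $\kappa(h_J,x)=\kappa(h_J)<1$. By (7), $\sum_{j\in J}f_j$ is constant on $\mathbf D$. In particular each $f_j+f_{\bar\jmath}$ is constant, and therefore so is
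$$\sum_{j\in J_1}f_j-\sum_{j\in J_2}f_j \tag{8}$$
for each condition (L1).

*The constants (8) vanish.* Choose $x^\circ$ with $\kappa(h^+,x^\circ)=\kappa(h^+)$. This number is less than 1, so $I(H^+,X_i)$ gives $\kappa(x_i^\circ)=0$ for each $i$. Thus $x^\circ\in\mathbf D$. By (P2), $\kappa(h^+)$ is the sum of $\kappa(h_j)$ over the unbarred $j$. Comparison with (7) shows that all unbarred $f_j$ vanish at $x^\circ$. Hence (8) is zero.

*Conditions (L2) hold.* Let $(x_S,w)$ have its components in the sets $\mathbf D_i$. By (P3), $\kappa(h_j,x_S,w)=\kappa(h_j)<1$. Extend $(x_S,w)$ to $x$ with $\kappa(h_j,x)=\kappa(h_j)$. The statements $I(H_j,X_i)$ give $x\in\mathbf D$, and $f_j(x)=0$.

Consequently, for each fixed $w$ with $\kappa(w)=0$, the unbarred functions $f_j(\cdot,w)$ form a solution. By hypothesis $f_0(w)=0$, that is,
$$\kappa(h_0,w)=\kappa(h_0)\quad\text{whenever }\kappa(w)=0. \tag{9}$$

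*Proof of (6).* By $I(E,Y)$ we have $\kappa(e,y^*)=\kappa(e)<1$. Choose $w$ with $\kappa(e,y^*,w)=\kappa(e)$. By $I(E,W)$ we have $\kappa(w)=0$. Using $I(H_0,EY|W)$, (9) and $I(E,H_0)$, we get
$$\kappa(h_0,e,y^*,w)=\min\bigl(1,\kappa(h_0)+\kappa(e)\bigr)=\kappa(h_0,e).$$
Hence $\kappa(h_0,e,y^*)=\kappa(h_0,e)$. Finally, $I(K,Y|H_0E)$ gives $\kappa(k,h_0,e,y^*)=\kappa(k,h_0,e)=\kappa(k)$, and (6) follows. □

**Lemma 9** *Suppose that the system has a solution with $\delta>0$ in which each $F_j$ takes finitely many values. Then some ranking violates $\rho$. Its universes are finite, or countable, if the sets of the solution are.*

*Proof.* Rescale the solution so that all $F_j\le1$. Let $X_1,\dots,X_m$ range over its sets. Let the switches, the two variables of $W$, and $E,Y,K_1,K_2$ range over $\{0,1\}$. Let $r$ be the number of switches, and put
$$\omega=[x_{m+1}\ne x_{m+2}],\qquad f_j=\omega F_j,\qquad f_{\bar\jmath}=1-f_j,$$
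$$\beta(h,x,e,y)=\sum_{j}h_j\bigl(2r+f_j(x)\bigr)+[e+y+\omega\text{ is odd}],$$
where the sum runs over all switches. Let $M=\max\beta$, and let $\mathbf 1$ denote a configuration consisting of ones. Define the ranking
$$\kappa(k,h,x,e,y)=\begin{cases}
\beta&\text{if }k_1=k_2=0,\\
2M+\delta+\beta&\text{if }k_1=k_2=1,\\
M+\delta[y\ne e]&\text{if }k_1\ne k_2,\ h=\mathbf 1,\ e=k_1,\\
M+2r+\beta&\text{otherwise.}
\end{cases}$$

*Premises without $K$.* Minimization over $k$ returns $\beta$. We have $\beta(x)=0$ and $\beta(h,x)=\sum h_j(2r+f_j(x))$, which gives (P1). Whichever single $x_i$ is fixed, we can still choose $\omega=0$. So $\beta(h^+,x_i)$ is $2r$ times the sum of the unbarred $h_j$, which gives (P2). Condition (L2) gives $\beta(h_j,x_S,w)=2rh_j$, and hence (P3). The first four statements of (P5) follow from
$$\beta(h_0,w,e,y)=h_0(2r+\delta\omega)+[e+y+\omega\text{ is odd}],\qquad \beta(h_0,e,y)=h_0\bigl(2r+\delta[y\ne e]\bigr).$$

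*The rest of (P5), and the conclusion.* For $k_1\ne k_2$, the marginal $\kappa(k,h_0,e,y)$ equals $M+\delta[y\ne e]$ if $(h_0,e)=(1,k_1)$, and $M+2r+\beta(h_0,e,y)$ otherwise. Thus, for every $k$, it differs from $\beta(h_0,e,y)$ by a quantity independent of $y$. This gives $I(K,Y|H_0E)$. Next,
$$\kappa(k_1,k_2,y)=k_1\bigl(M+\delta[y\ne1]\bigr)+k_2\bigl(M+\delta[y\ne0]\bigr),$$
so $I(K_1,K_2|Y)$ holds. But the four values of $\kappa(k_1,k_2)$ are $0$, $M$, $M$ and $2M+\delta$. Hence $I(K_1,K_2)$ fails.

*Premises (P4).* Clearly $\kappa(k,x)=\kappa(k)$. For balanced $J$ put $\tau_{J,k}(h_J,x)=\kappa(k,h_J,x)-\kappa(k)$. Then
$$\tau_{J,k}(h_J,x)=\begin{cases}
\beta(h_J,x)&\text{if }k_1=k_2,\\
0&\text{if }k_1\ne k_2,\ h_J=\mathbf 1,\\
2r+\beta(h_J,x)&\text{otherwise,}
\end{cases}$$
where $\beta(h_J,x)=\sum_{j\in J}h_j(2r+f_j(x))$. For $h_J=\mathbf 1$ this sum does not depend on $x$, because $J$ is balanced. So $I(K,X|H_J)$ holds.

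Each $\tau_{J,k}$ satisfies the hypothesis of Lemma 7, with $U=H_J$. Let $\gamma_{J,k}$ be the resulting ranking, and put
$$\tilde\kappa=\kappa+\sum_{J\text{ balanced}}\bigl(\gamma_{J,k}(a_J,b_J,c_J,h_J,x)-\tau_{J,k}(h_J,x)\bigr).$$
Each term of the sum has minimum zero over its own auxiliary variables. Therefore $\tilde\kappa$ has marginal $\kappa$, and its marginal on $KH_JXA_JB_JC_J$ is $\kappa(k)+\gamma_{J,k}$. Thus it also satisfies every $\Gamma(H_J,X|K)$, and violates $\rho$. □

### 4.4 THE MAIN THEOREM

**Theorem 3** *For a continuous $t$-norm $T$ the following propositions are equivalent.*

*(i) $\mathrm{Val}(T)$ is axiomatizable.*

*(ii) $\mathrm{Val}^+(T)$ is axiomatizable.*

*(iii) $T$ is Gödel's $t$-norm.*

*If $T\ne T_G$, then $\mathrm{Val}(T)$ is $\Pi^0_2$-complete, $\mathrm{Val}^+(T)$ is $\Pi^0_2$-hard, and $\mathrm{Fin}(T)$ and $\mathrm{Fin}^+(T)$ are $\Pi^0_1$-complete.*

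*Proof.* By Proposition 2, only hardness for $T\ne T_G$ remains. Given a machine, form the system of Lemma 5 and its rule $\rho$.

If the machine makes infinitely many marked steps, then $\rho\in\mathrm{Val}(T_L)\subseteq\mathrm{Val}(T)$ by Lemma 8 and Theorem 1. So $\rho$ belongs to all four sets. Otherwise, by Lemmas 9 and 4, a strictly positive distribution violates $\rho$ for $T$. Its universes can be taken finite if the machine halts.

Two-counter machines effectively simulate Turing machines (Minsky 1967). Let a machine run a given program on the inputs $0,1,2,\dots$ in turn, and make a marked step after each completed computation. It makes infinitely many marked steps iff the program is total, which is a $\Pi^0_2$-complete property. This proves hardness of $\mathrm{Val}(T)$ and $\mathrm{Val}^+(T)$. For finite universes, take an arbitrary machine and mark all its states. Then $\rho$ is valid iff the machine never halts, which is a $\Pi^0_1$-complete property. □

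Let us note that the counterexamples have countable universes and take only finitely many values. Hence the $\Pi^0_2$-hardness persists under both of these restrictions.

## 5 COMPARISON WITH PROBABILITY

The rule

(R3) (4) and $I(A,B)$ $\to I(C,D)$

holds for probability distributions on finite universes (Studený 1989). It fails for the ranking of Example 1, and for the relation formed by its zeros. By the embeddings of Section 3.1, it thus belongs to no $\mathrm{Fin}^+(T)$. Failures of this kind are well known (Studený 1993). The next theorem shows that the opposite transfer fails as well, even for the weakest possibilistic calculus and for strictly positive probabilities.

**Theorem 4** *Let $K=K_1K_2$. The rule*
$$\Gamma(U,X|K),\ I(K,U),\ I(K,X),\ I(K_1,K_2|UX)\ \to\ I(K_1,K_2)$$
*is valid for every continuous $t$-norm. It fails for a strictly positive probability distribution of seven binary variables.*

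*Proof.* It suffices to prove validity for $T_L$ and attained $\pi=1-\kappa$. Choose $u^*,x^*$ with $\kappa(u^*)=\kappa(x^*)=0$. By $I(K,U)$, $I(K,X)$ and Lemma 6, we have $\kappa(k,u^*,x^*)=\kappa(k)$ for all $k$. The conclusion follows as it did from (6).

For the counterexample let all variables take the values $\pm1$. Put $q(a,c,x)=(2+ac)(2+ax)/32$, so that $q(c,x)=(4+cx)/16$. The probability distribution
$$p(a,b,c,x)=q(a,c,x)\,q(b,c,x)/q(c,x)$$
satisfies the first three statements of $\Gamma$, and $X$ is uniform. For $a\ne b$ it equals $9/(64(4+cx))$. Hence $C$ is uniform given any such $(a,b)$, and the expectation of $CX[A\ne B]$ is $-3/40$.

Let $\varepsilon=1/30$. Let $K$ be independent of $ABCX$, with $p(k)=(1+\varepsilon^2k_1k_2)/4$, and put
$$\theta_k=\frac{\varepsilon(k_1+k_2)}{1+\varepsilon^2k_1k_2},\qquad p(u|a,b,c,x,k)=\tfrac12\Bigl(1-\tfrac{40}{3}\,\theta_k\,uc\,[a\ne b]\Bigr)>0.$$
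Then $U$ is uniform given $ABK$, and $\Gamma(U,X|K)$, $I(K,U)$ and $I(K,X)$ hold. Moreover $p(u,x|k)=(1+\theta_kux)/4$, and therefore
$$p(k,u,x)=(1+\varepsilon k_1ux)(1+\varepsilon k_2ux)/16.$$
So $I(K_1,K_2|UX)$ holds, while $K_1$ and $K_2$ are dependent. □

Nor can one decide which probabilistic rules carry over to possibility theory.

**Corollary 1** *The hardness assertions of Theorem 3 remain true if one considers only rules valid for all probability distributions on finite universes.*

*Proof.* Take new variables $A,B,C,D,Z$. Add to the premises of $\rho$ those of (R3), together with
$$I(K_1,DZ|K_2),\qquad I(D,K_1Z|C),\qquad I(K_1,Z),$$
and replace the conclusion by $I(K_1,DZ)$. By the semi-graphoid properties, the new conclusion follows from these three statements and either $I(K_1,K_2)$ or $I(C,D)$. So the new rule is always valid in probability, and it is valid for $T$ whenever $\rho$ is.

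If Lemma 9 provides $\tilde\kappa$, take $\lambda$ from Example 1, a number $L>\max\tilde\kappa$ and $z\in\{0,1\}$. The ranking
$$\tilde\kappa+L\lambda+L[z+k_2+c\text{ is odd}]$$
has marginals $\tilde\kappa$ and $L\lambda$. Its marginal on $KCDZ$ is $\kappa(k_1,k_2)+Lcd+L[z+k_2+c\text{ is odd}]$, so it satisfies all the premises. Its marginal on $K_1DZ$, restricted to $d=1$, is $\kappa(k_1,k_2)$ evaluated at $k_2=z$. Hence the conclusion fails. □

## 6 CONCLUSIONS

We have shown that the continuous $t$-norms give rise to three calculi of conditional independence. Gödel's $t$-norm, which lacks the intersection property even for strictly positive distributions, is the only one with a complete effective axiomatization. Its rules are exactly those of relational databases. For every other $t$-norm, independence statements can express linear equations between degrees of possibility, and this rules out any complete effective calculus. Every $t$-norm both violates a probabilistic rule and obeys a rule which fails in probability.

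Two problems remain open. The first is the exact complexity of $\mathrm{Val}^+(T_P)$. Lemma 2 does not preserve strict positivity, so our $\Pi^0_2$ upper bound does not apply to this set. The second is to find natural restrictions on the premises, for instance on the size of conditioning sets, under which the three calculi coincide or become decidable.
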